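\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\lam}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\numberwithin{equation}{section}
\title{Edge statistics of the Gaussian $\beta$-ensemble\\ at negative temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We follow the edge of the Gaussian $\beta$-ensemble past infinite temperature, into the range $-2/n<\beta<0$ where the $n$ particles attract each other. Write $\beta=-2/(n+s)$ and let $n\to\infty$. If $s\to\infty$, the extreme point process has a Poisson limit, with explicit scaling. If $s$ has a finite positive limit, it converges instead to a Cox process whose intensity carries a Gamma distributed factor. The same factor gives the width of a Cauchy-shaped condensate containing almost all the particles. When $s$ has a finite limit, zero included, the normalized squared distances to the center of mass converge to a Poisson--Dirichlet law.
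\end{abstract}

\section{Introduction}

The largest particles of a log-gas are a sensitive probe of its interaction. The basic example is the \textit{Gaussian $\beta$-ensemble}
\[
P_{n,\beta}(\dd\lam):=\frac1{Z_{n,\beta}}\exp\Big(-\frac12\sum_{i=1}^n\lam_i^2\Big)|\Delta_n(\lam)|^\beta\prod_{i=1}^n\dd\lam_i,\qquad \Delta_n(\lam):=\prod_{i<j}(\lam_j-\lam_i).
\]
For $\beta>0$ this is the eigenvalue law of a tridiagonal matrix \cite{DE}, and for fixed $\beta>0$ its edge is described by the stochastic Airy operator \cite{RRV}. For $\beta=0$ the particles are independent, their extremes are asymptotically Poisson, and the maximum has Gumbel fluctuations.

Much is known about the approach to $\beta=0$ from above. Allez and Dumaz \cite{AD}, and Dumaz and Labb\'e \cite{DL}, studied the stochastic Airy operator as $\beta\to0$. Poisson statistics in the bulk for bounded $n\beta$ were obtained in \cite{BGP,NT}. At the edge, Pakzad \cite{Pakzad} proved Poisson convergence throughout the window $0\le\beta\ll(n\log n)^{-1}$, treating independent and interacting particles together. Lambert \cite{Lambert} then reached $n\beta\to\gamma\in[0,\infty)$, with a corrected centering.

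However, $\beta=0$ is an interior point of the model. The formula on which \cite{Pakzad} rests,
\begin{equation}\label{mehta}
Z_{n,\beta}=(2\pi)^{n/2}\prod_{i=1}^n\frac{\Gamma(1+i\beta/2)}{\Gamma(1+\beta/2)},
\end{equation}
remains true down to $\beta=-2/n$, where the integral diverges. For $\beta<0$ the particles attract. Allez, Bouchaud and Guionnet \cite{ABG} predicted the global density in this range, and its degeneration to a Dirac mass at $n\beta=-2$. Recent work on attractive log-gases concerns mean-field behaviour \cite{CRS}, partition function bounds below a critical coupling \cite{DRG}, and collapse for a fixed number of particles \cite{AS}. We know of no result on the edge. The hypotheses of \cite{Lambert} exclude this case, because the pair energy tends to $-\infty$ on the diagonal.

This paper asks how far beyond infinite temperature the Poisson edge survives, and what replaces it. It survives until $\beta$ is within order $n^{-2}$ of $-2/n$. In that critical window the gas condenses, and the extreme particles become correlated through the random size of the condensate.

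We parametrize $\beta=\beta_n\in(-2/n,0)$ by
\[
\beta=-\frac2N,\qquad s:=N-n\in(0,\infty),\qquad c:=\frac nN\in(0,1).
\]
All three numbers depend on $n$, and limits are taken as $n\to\infty$. Let $\varphi$ be the standard Gaussian density and $\Gam(s)$ the law with density $w^{s-1}e^{-w}/\Gamma(s)$. On $\R\setminus\{0\}$, set
\[
\nu_n(\dd x):=\frac{c}{\Gamma(2-c)}\,\frac{\varphi(x)}{|x|^{2c}}\,\dd x,\qquad \nu_\infty(\dd x):=\frac{\varphi(x)}{x^2}\,\dd x .
\]
We write $\operatorname{Cox}(s,\nu)$ for the point process which, given a variable $W\sim\Gam(s)$, is Poisson with intensity $W\nu$. Our main result holds for every sequence of negative temperatures at which the model exists.

\begin{Th}\label{main}
Let $\beta_n\in(-2/n,0)$, let $(\lam_1,\dots,\lam_n)$ have law $P_{n,\beta_n}$, and put $\xi_n:=\sum_i\delta_{\lam_i}$. Let $A_n:=\{|x|>u_n\}$, where $\inf_nu_n>0$ and $\sup_n s\,\nu_n(A_n)<\infty$. Then the total variation distance between the restrictions to $A_n$ of $\xi_n$ and of $\operatorname{Cox}(s,\nu_n)$ tends to $0$.
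\end{Th}

The second condition on $A_n$ says that the approximating process has boundedly many points there on average. The factor $W/s$ concentrates when $s$ is large and stays random otherwise. This produces the transition.

\begin{cor}\label{cor}
Let $\beta_n\in(-2/n,0)$.
\begin{itemize}
\item Assume $s\to\infty$, and set
\[
\ell_n:=\log\frac n{\Gamma(1-c)},\qquad a_n:=\sqrt{2\ell_n},\qquad b_n:=a_n-\frac{(1+2c)\log(2\ell_n)+\log(2\pi)}{2a_n}.
\]
Then $\sum_i\delta_{a_n(\lam_i-b_n)}$ converges in distribution to the Poisson process with intensity $e^{-x}\dd x$, and $a_n(\lam_{\max}-b_n)$ converges to the Gumbel law.
\item Assume $s\to s_\infty\in(0,\infty)$. Then, with no rescaling, $\xi_n$ converges in distribution on $\R\setminus\{0\}$ to $\operatorname{Cox}(s_\infty,\nu_\infty)$. With $\Psi(x):=\nu_\infty((x,\infty))$, we have for $x,y>0$
\[
P_{n,\beta}(\lam_{\max}\le x,\ \lam_{\min}\ge-y)\longrightarrow\big(1+\Psi(x)+\Psi(y)\big)^{-s_\infty}.
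\]
\item Assume $s\to0$. Then $\max_i|\lam_i|\to0$ in probability.
\end{itemize}
\end{cor}

Let us comment on these regimes. Setting $c=0$ in $a_n$ and $b_n$ gives back the Gaussian scaling of \cite{Pakzad}. In general $e^{\ell_n}$ is of order $\min(n,s)$. For instance, if $s=n^\alpha$ with $0<\alpha<1$, the maximum is asymptotic to $\sqrt{2\alpha\log n}$. In the second regime the particle counts are negative binomial, and the two edges are dependent.

The next theorem identifies the variable $W$ behind this dependence. It also gives the shape of the extremes in the third regime. Let $M_n$ be a median of the particles and $Q_n$ half their interquartile range. Put $\bar\lam:=\frac1n\sum_i\lam_i$ and $R_n^2:=\sum_i(\lam_i-\bar\lam)^2$. Recall that the Poisson--Dirichlet law $\operatorname{PD}(\alpha,\theta)$ is the law of the decreasing rearrangement of $(B_j\prod_{i<j}(1-B_i))_{j\ge1}$, where the $B_j\sim\operatorname{Beta}(1-\alpha,\theta+j\alpha)$ are independent \cite{PY}.

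\begin{Th}\label{critical}
Assume $s\to s_\infty\in[0,\infty)$.
\begin{itemize}
\item If $s_\infty>0$, then $\frac1n\sum_i\delta_{(\lam_i-M_n)/Q_n}$ converges weakly, in probability, to the Cauchy law $\dd x/(\pi(1+x^2))$. Moreover,
\[
\Big(\sqrt n\,M_n,\ \sqrt{2/\pi}\;nQ_n,\ \xi_n|_{\R\setminus\{0\}}\Big)\xrightarrow{\ \mathrm{law}\ }(g,W,\Pi).
\]
Here $g\sim\mathcal N(0,1)$ is independent of $(W,\Pi)$, $W\sim\Gam(s_\infty)$, and given $W$ the process $\Pi$ is Poisson with intensity $W\nu_\infty$.
\item For every $s_\infty\ge0$, the decreasing rearrangement of $\big((\lam_i-\bar\lam)^2/R_n^2\big)_{i\le n}$ converges to $\operatorname{PD}(\frac12,\frac{s_\infty}2)$ in the sense of finite-dimensional distributions.
\end{itemize}
\end{Th}

\begin{rmk}
A Cauchy profile is to be expected, since Cauchy densities are the extremals of the logarithmic Hardy--Littlewood--Sobolev inequality on the line \cite{CL}. That inequality is scale invariant and does not select a width. Theorem \ref{critical} shows that the width is of order $1/n$, remains random, and sets the intensity of the particles at distance of order $1$.
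\end{rmk}

\begin{rmk}\label{credit}
As in \cite{BGP,Pakzad}, we remove $k$ particles and compute a ratio of partition functions. Those papers also need upper bounds on the correlation functions, which attraction makes delicate. We use only lower bounds, together with a tridiagonal model for negative $\beta$ (Theorem \ref{model}).

This model has several antecedents. Its analogue on the circle follows from the theorem of Chhaibi and Najnudel \cite{CN} on multiplicative chaos, by biasing with the $n$-th power of the total mass. The matrix with $n=0$ was studied in \cite{BFS}. The link between negative $\beta$, chaos moments and duality appears in \cite{FLR}. Our proof combines the Markov--Krein identity \cite{Kerov} with the duality $\beta\leftrightarrow4/\beta$ for moments \cite{DE2}, which Duy and Shirai \cite{DS} applied to mean spectral measures.
\end{rmk}

Section \ref{sec2} sets up the model and collects the estimates. Section \ref{sec3} proves Theorem \ref{main} and its corollary. Section \ref{sec4} proves Theorem \ref{critical}.

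\section{The Gaussian $\beta$-ensemble for $-2/n<\beta<0$}\label{sec2}

\subsection{Preliminaries and matrix model}

We write $\E_{n,\beta}$ for expectation under $P_{n,\beta}$, and $(x)_k:=x(x+1)\cdots(x+k-1)$.

\begin{lem}\label{basic}
Let $n\ge2$. Then $Z_{n,\beta}<\infty$ if and only if $\beta>-2/n$. In that case \eqref{mehta} holds, and we have the following.
\begin{itemize}
\item $R_n^2$ is a $\chi^2$ variable with $(n-1)(1+n\beta/2)$ degrees of freedom, independent of $\big((\lam_i-\bar\lam)/R_n\big)_{i\le n}$.
\item If $f\in C^1(\R)$ and $F\in C^1(\R^n)$ have polynomially bounded derivatives, then
\begin{equation}\label{ibp}
\E_{n,\beta}\Big[F\sum_i\lam_if(\lam_i)\Big]=\E_{n,\beta}\Big[F\sum_if'(\lam_i)+\beta F\sum_{i<j}\frac{f(\lam_i)-f(\lam_j)}{\lam_i-\lam_j}+\sum_if(\lam_i)\partial_iF\Big].
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
For $\beta\ge0$, \eqref{mehta} is Mehta's integral \cite[Section 2.5]{AGZ}. As a function of $\beta$, $Z_{n,\beta}$ is the two-sided Laplace transform of a positive measure. By Landau's theorem, it is singular at the left endpoint of its interval of convergence. The right side of \eqref{mehta} is analytic for $\operatorname{Re}\beta>-2/n$, so the integral converges and \eqref{mehta} holds there.

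In polar coordinates on the hyperplane $\sum_i\lam_i=0$, the weight factorizes, with radial part $r^{(n-1)(1+n\beta/2)-1}e^{-r^2/2}\dd r$. This gives the divergence for $\beta\le-2/n$ and the first item.

For $\beta>1$, \eqref{ibp} is an integration by parts. By H\"older's inequality, the integral of a polynomially bounded function against $|\Delta_n|^\beta e^{-|\lam|^2/2}$ converges and is analytic for $\operatorname{Re}\beta>-2/n$. The identity therefore extends to that range.
\end{proof}

Let $(g_j)_{j\ge1}$ and $(\gamma_j)_{j\ge1}$ be independent variables with $g_j\sim\mathcal N(0,1)$ and $\gamma_j\sim\Gam(jN-n)$. In particular $\gamma_1\sim\Gam(s)$. Define the semi-infinite matrix
\[
J:=\begin{pmatrix}d_1&\sqrt{q_1}&&\\ \sqrt{q_1}&d_2&\sqrt{q_2}&\\ &\sqrt{q_2}&d_3&\ddots\\ &&\ddots&\ddots\end{pmatrix},\qquad d_j:=\frac{g_j}{\sqrt N},\qquad q_j:=\frac{\gamma_j}N .
\]
Almost surely $q_j/j\to1$, so Carleman's condition $\sum_jq_j^{-1/2}=\infty$ holds and $J$ is essentially self-adjoint \cite{Simon}. Its spectral measure $\mu$ is the probability measure with moments $(J^k)_{11}$. It has mean $d_1$ and variance $q_1$.

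\begin{Th}\label{model}
Let $N>n\ge2$. Given $J$, let $\lam_1,\dots,\lam_n$ be independent with law $\mu$. Then $(\lam_1,\dots,\lam_n)$ has law $P_{n,-2/N}$.
\end{Th}

\begin{proof}
\textit{Step 1: continuation in the parameters.} Consider $P_{m,2\theta}$ and put $p_k:=\sum_i\lam_i^k$, so that $p_0=m$. Apply \eqref{ibp} with $f(x)=x^k$, $k\ge0$, and with $F$ a polynomial in $p_1,p_2,\dots$. The expectation $\mathcal L=\E_{m,2\theta}$ then satisfies
\begin{equation}\label{loop}
\mathcal L(p_{k+1}F)=\theta\sum_{l=0}^{k-1}\mathcal L(p_lp_{k-1-l}F)+(1-\theta)k\,\mathcal L(p_{k-1}F)+\sum_{l\ge1}l\,\mathcal L\Big(p_{k+l-1}\frac{\partial F}{\partial p_l}\Big).
\end{equation}
Give $p_l$ weight $l$. The recursion lowers the weight by $2$, so together with $\mathcal L(1)=1$ and $p_0=m$ it determines $\mathcal L$. It also shows that the value of $\mathcal L$ on each monomial is a polynomial in $(\theta,m)$. These polynomials define a linear functional $\mathcal L_{\theta,m}$ on $\R[p_1,p_2,\dots]$ for all real $\theta$ and $m$. It still satisfies \eqref{loop}, which is a polynomial identity in $(\theta,m)$.

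\textit{Step 2: duality.} Take $(\theta,m)=(-N,n/N)$ and set $r_k:=N^{1-k/2}p_k$, so that $r_0=n$. After multiplication by $N^{(1-k)/2}$, \eqref{loop} becomes the same recursion in the variables $r_k$, with parameters $(-1/N,n)$. By uniqueness, and since \eqref{ibp} holds at $\beta=-2/N$, every polynomial $F$ satisfies
\begin{equation}\label{dual}
\mathcal L_{-N,n/N}\big(F(r_1,r_2,\dots)\big)=\E_{n,-2/N}\,F(p_1,p_2,\dots).
\end{equation}

\textit{Step 3: the Dumitriu--Edelman matrix.} Let $\theta>0$ and let $m$ be an integer. Let $H$ be the $m\times m$ symmetric tridiagonal matrix with independent entries $H_{jj}\sim\mathcal N(0,1)$ and $H_{j,j+1}^2\sim\Gam((m-j)\theta)$. By \cite{DE}, its spectral measure at the first basis vector is $\sum_iw_i\delta_{\lam_i}$, where $\lam\sim P_{m,2\theta}$ and $w$ is an independent Dirichlet$(\theta,\dots,\theta)$ vector.

Let $h$ be a polynomial, and write $[t^n]$ for the coefficient of $t^n$. The Dirichlet moments give
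\[
\frac{(m\theta)_n}{n!}\,\E\Big[\Big(\sum_iw_ih(\lam_i)\Big)^n\,\Big|\,\lam\Big]=[t^n]\prod_i\big(1-th(\lam_i)\big)^{-\theta}.
\]
With the notation $p(\sum_kh_kx^k):=\sum_kh_kp_k$, it follows that
\begin{equation}\label{MK}
\frac{(m\theta)_n}{n!}\,\E\big[(h(H)_{11})^n\big]=\mathcal L_{\theta,m}\Big([t^n]\exp\Big(\theta\sum_{l\ge1}\frac{t^l}l\,p(h^l)\Big)\Big).
\end{equation}
For $m>\deg h$, the entry $h(H)_{11}$ is a polynomial in the $H_{jj}$ and $H_{j,j+1}^2$ which does not depend on $m$. Also $\E H_{j,j+1}^{2l}=((m-j)\theta)_l$. Both sides of \eqref{MK} are therefore polynomials in $(\theta,m)$, and they agree identically.

\textit{Step 4: conclusion.} Evaluate these polynomials at $(\theta,m)=(-N,n/N)$, with $h(x)=f(x/\sqrt N)$ for a polynomial $f$. Then $(m\theta)_n/n!=(-1)^n$ and $((m-j)\theta)_l=(jN-n)_l=\E\gamma_j^l$. So the left side of \eqref{MK} is $(-1)^n\E(\int f\dd\mu)^n$.

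On the right side, $\theta p(h^l)=-r(f^l)$, where $r(\cdot)$ is defined like $p(\cdot)$. By \eqref{dual}, this side equals $\E_{n,-2/N}[t^n]\prod_i(1-tf(\lam_i))$. Hence
\[
\E\Big(\int f\,\dd\mu\Big)^n=\E_{n,-2/N}\prod_{i=1}^nf(\lam_i).
\]
By polarization and exchangeability, $\E\,\mu^{\otimes n}$ and $P_{n,-2/N}$ have the same mixed moments. The latter has finite exponential moments, so the two laws coincide.
\end{proof}

From now on the particles are realized in this way. In particular,
\begin{equation}\label{second}
\E_{n,\beta}\lam_1^2=\E d_1^2+\E q_1=\frac{s+1}N .
\end{equation}

\subsection{Janossy densities and total variation}

The \textit{Janossy densities} of a finite point process on $A\subset\R$ are the symmetric functions $\rho_k$ such that $\rho_k(x)\dd x/k!$ is the probability of having exactly $k$ points, located at $\dd x$ when listed in random order. Since $\E[W^ke^{-tW}]=(s)_k(1+t)^{-s-k}$, those of $\operatorname{Cox}(s,\nu_n)$ on $A_n$ are
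\begin{equation}\label{coxjan}
\tilde\rho^n_k(x)=(s)_k\,\big(1+\nu_n(A_n)\big)^{-s-k}\prod_{a=1}^k\nu_n(x_a).
\end{equation}
Here $\nu_n(x)$ denotes the density of $\nu_n$. We write $\rho_k^n$ for the Janossy densities of $\xi_n$ on $A_n$.

\begin{lem}\label{tool}
Assume that $\sup_ns\nu_n(A_n)<\infty$, and that for each fixed $k\ge0$ we have $\rho_k^n\ge(1-o(1))\tilde\rho_k^n$ uniformly on $A_n^k$. Then the conclusion of Theorem \ref{main} holds.
\end{lem}

\begin{proof}
The distance equals $\sum_k\frac1{k!}\int_{A_n^k}(\tilde\rho^n_k-\rho^n_k)_+$. For fixed $K$, the terms $k\le K$ tend to $0$. By Markov's inequality, the other terms sum to at most $s\nu_n(A_n)/K$.
\end{proof}

\subsection{Partition functions}

Removing $k$ particles at fixed $\beta$ leaves $N$ unchanged and replaces $s$ by $s+k$. The moments $(s)_k$ of $W$ come from the following ratio.

\begin{lem}\label{ratio}
For fixed $k$, uniformly in $s>0$,
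\[
\frac{n!}{(n-k)!}\,\frac{Z_{n-k,\beta}}{Z_{n,\beta}}=(1+o(1))\,(s)_k\Big(\frac c{\sqrt{2\pi}\,\Gamma(2-c)}\Big)^k .
\]
\end{lem}

\begin{proof}
By \eqref{mehta} and $\Gamma(x)=\Gamma(1+x)/x$, the left side equals
\[
(2\pi)^{-k/2}\prod_{i=0}^{k-1}\frac{(n-i)\,\Gamma(1-1/N)}{\Gamma((s+i)/N)}=(2\pi)^{-k/2}(s)_k\prod_{i=0}^{k-1}\frac{n-i}N\,\frac{\Gamma(1-1/N)}{\Gamma(2-c+i/N)} .
\]
It remains to use the uniform continuity of $\log\Gamma$ on $[1/2,3]$.
\end{proof}

\subsection{Estimates: largest particles and condensate}

The first estimate is a one-particle tail bound with the exact constant.

\begin{lem}\label{tail}
Assume $s\to\infty$ and $u=u_n\to\infty$. With $c':=(n-1)/N$,
\[
P_{n,\beta}(\lam_1>u)\le(1+o(1))\,\frac{u^{-1-2c'}\varphi(u)}{\Gamma(1-c')} .
\]
\end{lem}

\begin{proof}
Passing to subsequences, we may assume $c\to c_\infty\in[0,1]$. Put $\alpha_k:=\E_{n,\beta}\lam_1^k$ and, for $K\ge1$ and $t\in[0,1]$,
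\[
T_K(t):=\frac{2^{K-t}\,\Gamma(K+\frac12-t)}{\sqrt\pi\,\Gamma(2-t)} .
\]
For $t<1$, the number $(1-t)T_K(t)$ is the moment of order $2K$ of $|x|^{-2t}\varphi(x)\dd x/\Gamma(1-t)$.

\textit{Step 1: moments of fixed order.} Let $\bar J_t$ be the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{j-t}$, $j\ge1$. Then $U_K(t):=(\bar J_t^{2K})_{11}/(1-t)$ is a polynomial in $t$.

Expand $\alpha_{2K}=\E(J^{2K})_{11}$ as a sum over closed paths. The constant path contributes $O(1/N)$, which is $o(1-c)$ because $1-c=s/N$. Every other path carries a factor $q_1^l$ with $l\ge1$. For fixed $j,l\ge1$ we have $\E q_j^l=(1+o(1))(j-c)^l$, as $s\to\infty$, and $\E d_j^l\to0$. Since $(1-c')/(1-c)\to1$, we get
\begin{equation}\label{fixedK}
\frac{\alpha_{2K}}{1-c'}\longrightarrow U_K(c_\infty)\qquad\text{for fixed }K.
\end{equation}

Next, for each $t\in[0,1]$,
\begin{equation}\label{UT}
U_K(t)/T_K(t)\xrightarrow[K\to\infty]{}1 .
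\end{equation}
For $t=1$, only the paths using the edge $\{1,2\}$ exactly twice remain, so $U_K(1)=(2K-3)!!=T_K(1)$. For $t<1$, Askey and Wimp \cite{AW} showed that the spectral measure of $\bar J_t$ has density $\big(\sqrt{2\pi}\,\Gamma(1-t)|D_t(ix)|^2\big)^{-1}$, where $D_t$ is the parabolic cylinder function. As $|x|\to\infty$ one has $|D_t(ix)|\sim|x|^te^{x^2/4}$. This density is thus equivalent to $|x|^{-2t}\varphi(x)/\Gamma(1-t)$, which gives \eqref{UT}.

\textit{Step 2: moments of large order.} Taking $F=1$ and $f(x)=x^{2K-1}$ in \eqref{ibp} gives
\[
\alpha_{2K}=(2K-1)\alpha_{2K-2}-c'\sum_{l=0}^{2K-2}\E_{n,\beta}\big[\lam_1^l\lam_2^{2K-2-l}\big].
\]
By Theorem \ref{model}, each term of the sum equals $\E[(J^l)_{11}(J^{2K-2-l})_{11}]$. This is nonnegative: it is the mean of a polynomial with nonnegative coefficients in independent variables with nonnegative moments. Keeping only the two end terms, we get $\alpha_{2K}\le(2K-1-2c')\alpha_{2K-2}$ for $K\ge2$.

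The sequence $T_K(c')$ satisfies this recursion with equality. Hence $\alpha_{2K}/T_K(c')$ is nonincreasing in $K$. By \eqref{fixedK} and \eqref{UT}, whenever $K=K_n\to\infty$,
\begin{equation}\label{largeK}
\alpha_{2K}\le(1+o(1))(1-c')T_K(c').
\end{equation}

\textit{Step 3: from moments to the tail.} Let $G(x):=P_{n,\beta}(\lam_1>x)$. Take $F=1$ and $f(y)=\int_0^yh$ in \eqref{ibp}, where $h\ge0$ is smooth with compact support in $(0,\infty)$. The interaction term is nonpositive because $\beta<0$. Therefore
\[
\int h(x)\,xG(x)\,\dd x\le\E_{n,\beta}[\lam_1f(\lam_1)]\le\E_{n,\beta}f'(\lam_1)=-\int h(x)G'(x)\,\dd x .
\]
So $e^{x^2/2}G(x)$ is nonincreasing on $(0,\infty)$. As the law of $\lam_1$ is symmetric,
\[
\alpha_{2K}=4K\int_0^\infty y^{2K-1}G(y)\,\dd y\ge2^{K+1}K!\,e^{u^2/2}G(u)\,\p\big(\Gam(K)\le u^2/2\big).
\]
Choose $K:=\lfloor u^2/2-u^{3/2}\rfloor$. The last probability tends to $1$ by Chebyshev's inequality. The claim follows from \eqref{largeK} and
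\[
\Gamma(K+\tfrac12-c')/K!=(1+o(1))(u^2/2)^{-1/2-c'}.\qedhere
\]
\end{proof}

When $s$ is bounded, $q_1$ is of order at most $1/n$ and $\mu$ concentrates near $d_1$. The next lemma describes the small mass that remains elsewhere. We write $o_\p(1)$ for a term tending to $0$ in probability.

\begin{lem}\label{halo}
Assume that $s$ is bounded. Then the probability measure
\[
\sigma(\dd x):=q_1^{-1}(x-d_1)^2\mu(\dd x)
\]
converges weakly, in probability, to $\varphi(x)\dd x$. If $f$ is bounded, vanishes near $0$, and is continuous outside a finite set, then
\[
n\int f\,\dd\mu=\gamma_1\int f\,\dd\nu_\infty+o_\p(1).
\]
Both statements remain true if the law of $\gamma_1$ is changed to $\Gam(s+1)$.
\end{lem}

\begin{proof}
The second basis vector is $e_2=q_1^{-1/2}(J-d_1)e_1$, so the moments of $\sigma$ are $(J^k)_{22}$. For each $j\ge1$ we have $d_j\to0$ and $q_j\to j-1$ in probability. Hence $(J^k)_{22}$ converges in probability to $(\bar J_0^k)_{11}$, which is the Gaussian moment of order $k$. This proves the first statement. For the second, write
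\[
n\int f\,\dd\mu=c\gamma_1\int\frac{f(x)}{(x-d_1)^2}\,\sigma(\dd x)
\]
on the event that $f$ vanishes near $d_1$. Then use that $c\to1$, $d_1\to0$, and $\gamma_1$ is tight.
\end{proof}

To see inside the condensate, we need the resolvent at distance $1/n$ from the real axis. Fix $z$ in the upper half-plane $\mathbb H$. Let $J^{(j)}$ be the matrix $J$ with its first $j-1$ rows and columns removed, and put $w_j(z):=1/(z-J^{(j)})^{-1}_{11}\in\mathbb H$. The Schur complement formula gives
\begin{equation}\label{schur}
w_j=z-d_j-\frac{q_j}{w_{j+1}} .
\end{equation}
We control this recursion in the hyperbolic distance $\dist$ of $\mathbb H$, in the spirit of \cite{FHS}. Put
\[
y_j:=\sqrt2\,\frac{\Gamma((j-c+1)/2)}{\Gamma((j-c)/2)},
\]
which is the mean of a $\chi$ variable with $j-c$ degrees of freedom.

\begin{lem}\label{local}
There are absolute constants $C,\varepsilon_0>0$ such that, for $|z|\le\varepsilon_0$, $\im z\ge N^{-2}$ and $\varepsilon>0$,
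\[
\p\Big(\dist\big(w_2(z),iy_2\big)>C|z|+\varepsilon\Big)\le\frac{C\log N}{N\varepsilon^2}.
\]
\end{lem}

\begin{proof}
All constants below are absolute, and $j\ge2$.

\textit{Step 1: the deterministic recursion.} The sequence $(y_j)$ increases and satisfies $y_jy_{j+1}=j-c$. Thus $\sqrt{j-1-c}\le y_j\le\sqrt{j-c}$, and also $y_j\ge y_2\ge\sqrt{2/\pi}$. It follows that $y_j\asymp\sqrt j$ and $0\le y_{j+1}-y_j\le2/\sqrt j$.

For $\varepsilon_0$ small, set
\[
\tau_j:=\sqrt{y_j^2-z^2/4}=y_j\big(1+O(|z|^2/j)\big),\qquad\omega_j:=\frac z2+i\tau_j .
\]
Then $\dist(\omega_j,iy_j)\le C|z|$. From $\tau_{j+1}^2-\tau_j^2=y_{j+1}^2-y_j^2$ we get $\tau_{j+1}-\tau_j=(y_{j+1}-y_j)(1+O(|z|^2/j))$. The identity $2\tau_j\tau_{j+1}=\tau_j^2+\tau_{j+1}^2-(\tau_{j+1}-\tau_j)^2$ then gives $\tau_j\tau_{j+1}=j-c-z^2/4+O(|z|^2/j^2)$. Consequently,
\[
(z-\omega_j)\omega_{j+1}=\frac{z^2}4+\tau_j\tau_{j+1}+\frac{iz}2(\tau_{j+1}-\tau_j)=j-c+O(|z|/\sqrt j).
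\]
So the map $S_j(w):=z-(j-c)/w$ satisfies $\dist(S_j(\omega_{j+1}),\omega_j)\le C|z|j^{-3/2}$.

Fix $j_0>2$, and define $v_{j_0}:=\omega_{j_0}$ and $v_j:=S_j(v_{j+1})$ for $j<j_0$. Each $S_j$ is a holomorphic self-map of $\mathbb H$, hence $1$-Lipschitz for $\dist$. Summing the errors gives, uniformly in $j_0$,
\begin{equation}\label{orbit}
\dist(v_j,iy_j)\le C|z|,\qquad2\le j\le j_0 .
\end{equation}

\textit{Step 2: the random recursion.} Let $(\hat w_j)_{2\le j\le j_0}$ solve \eqref{schur} with $\hat w_{j_0}=\omega_{j_0}$. Put $\eta:=\im z$ and
\[
\Lambda(w,v):=\frac{|w-v|^2}{\im w\,\im v}=2\cosh\dist(w,v)-2,\qquad E_j:=\E\,\Lambda(\hat w_j,v_j).
\]
Fix $j<j_0$, and write $w:=-(j-c)/\hat w_{j+1}$, $v:=-(j-c)/v_{j+1}$ and $B:=q_j/(j-c)$. Then $\Lambda(w,v)=\Lambda(\hat w_{j+1},v_{j+1})$. By \eqref{orbit}, the numbers $|v|$, $\im v$ and $\im v_j$ are all of order $\sqrt j$. Since $\hat w_j=z-d_j+Bw$ and $v_j=z+v$,
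\[
\Lambda(\hat w_j,v_j)\le\Big(1-\frac\eta{\im v_j}\Big)\frac{|Bw-d_j-v|^2}{B\,\im w\,\im v}.
\]

The variables $B$, $d_j$ and $w$ are independent, with $\E B=1$ and $\E B^{-1}-1=(jN-n-1)^{-1}\le4/(jN)$. Hence
\[
\E\Big[\frac{|Bw-d_j-v|^2}B\,\Big|\,w\Big]=|w-v|^2+(\E B^{-1}-1)|v|^2+\frac{\E B^{-1}}N\le|w-v|^2+\frac CN .
\]
Using also $\im v/\im w\le2+\Lambda(w,v)$, we obtain
\[
E_j\le e^{-\eta/(C\sqrt j)}\Big[\Big(1+\frac C{jN}\Big)E_{j+1}+\frac C{jN}\Big],\qquad E_{j_0}=0 .
\]
Iterating gives
\[
E_2\le\frac CN\sum_{j\ge2}j^{-1+C/N}e^{-\eta\sqrt j/C}\le\frac{C\log N}N .
\]
For the last step, note that $j^{C/N}$ is bounded for $j\le N^6$, while $\eta\sqrt j\ge j^{1/6}$ for $j>N^6$.

Since $\Lambda\ge\dist^2$, Markov's inequality and \eqref{orbit} prove the lemma with $\hat w_2$ in place of $w_2$. Under Carleman's condition the Weyl discs shrink to a point \cite{Simon}, so $\hat w_2\to w_2(z)$ almost surely as $j_0\to\infty$. Fatou's lemma concludes the proof.
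\end{proof}

\section{Cox approximation at the edge}\label{sec3}

We now prove Theorem \ref{main} by checking the hypothesis of Lemma \ref{tool}. Enlarging $A_n$ can only increase the distance. Passing to subsequences, it is therefore enough to treat two cases:
\begin{itemize}
\item[a)] $s\to\infty$, and $s\nu_n(A_n)=\kappa$ for a constant $\kappa>0$;
\item[b)] $s\to s_\infty\in[0,\infty)$, and $u_n=u>0$ is constant.
\end{itemize}
The reduction to a) uses $sc=ns/(n+s)\to\infty$, which makes $s\nu_n(\{|x|>u\})$ diverge for each fixed $u$. For the same reason, $u_n\to\infty$ in case a). Note also that
\begin{equation}\label{intensity}
s\,\nu_n(x)=\frac n{\Gamma(1-c)}\,|x|^{-2c}\varphi(x).
\end{equation}
As $\Gamma(1-c)\ge1$, this shows that $u_n=O(\sqrt{\log n})$ in case a). In both cases, $(1+\nu_n(A_n))^{-s-k}$ has a positive limit for each fixed $k$.

\subsection{Formulation of the Janossy densities}

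Let $\Omega_k$ be the event that none of the $n-k$ particles of $P_{n-k,\beta}$ lies in $A_n$, and let $V_{n,k}:=P_{n-k,\beta}(\Omega_k)$. Splitting the Vandermonde product gives, for $x\in A_n^k$,
\begin{equation}\label{jan}
\rho_k^n(x)=\frac{n!}{(n-k)!}\frac{Z_{n-k,\beta}}{Z_{n,\beta}}\,e^{-|x|^2/2}\,|\Delta_k(x)|^\beta\prod_{a=1}^k|x_a|^{(n-k)\beta}\;I_k(x),
\end{equation}
where
\[
I_k(x):=\E_{n-k,\beta}\Big[\mathbf 1_{\Omega_k}\prod_{a=1}^k\prod_{j=1}^{n-k}\Big|1-\frac{\lam_j}{x_a}\Big|^\beta\Big].
\]

\subsection{Void probabilities}

\begin{lem}\label{void}
In both cases, for fixed $k\ge0$, we have $V_{n,k}\ge(1+\nu_n(A_n))^{-s-k}-o(1)$.
\end{lem}

\begin{proof}
Apply Theorem \ref{model} to the system of $n-k$ particles, and let $\mu$ be the corresponding spectral measure. Then $V_{n,k}=\E(1-\mu(A_n))^{n-k}$.

In case a), Jensen's inequality gives $V_{n,k}\ge\big(1-P_{n-k,\beta}(|\lam_1|>u_n)\big)^{n-k}$. We use Lemma \ref{tail} with $c'=c-(k+1)/N$. Here $u_n^{2(c-c')}\to1$ and
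\[
\frac{\Gamma(1-c)}{\Gamma(1-c')}=\frac{s+k+1}s\,\frac{\Gamma(2-c)}{\Gamma(2-c')}\longrightarrow1 .
\]
Together with \eqref{intensity} and Mills' ratio, this yields
\[
P_{n-k,\beta}(|\lam_1|>u_n)\le(1+o(1))\frac{2u_n^{-1-2c}\varphi(u_n)}{\Gamma(1-c)}=(1+o(1))\frac\kappa n .
\]
So $\liminf V_{n,k}\ge e^{-\kappa}$, which is the limit of $(1+\kappa/s)^{-s-k}$.

In case b), write $A$ for $A_n$. Lemma \ref{halo} gives $(n-k)\mu(A)=\gamma_1\nu_\infty(A)+o_\p(1)$, where now $\gamma_1\sim\Gam(s+k)$. By bounded convergence, $V_{n,k}\to(1+\nu_\infty(A))^{-s_\infty-k}$. Finally, $\nu_n(A)\to\nu_\infty(A)$ because $c\to1$.
\end{proof}

\subsection{Uniform lower bound on the Janossy densities}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $k$ and let $x\in A_n^k$. Since $\beta<0$, upper bounds on distances give lower bounds on the factors of \eqref{jan}.

First, $|x_a-x_b|\le2|x_a||x_b|/u_n$. As $n\beta=-2c$ and $u_n$ is bounded below,
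\[
|\Delta_k(x)|^\beta\prod_a|x_a|^{(n-k)\beta}\ge\Big(\frac{u_n}2\Big)^{k(k-1)/N}u_n^{2k/N}\prod_a|x_a|^{-2c}\ge(1-o(1))\prod_a|x_a|^{-2c}.
\]
Second, $|1-\lam_j/x_a|\le e^{|\lam_j|/u_n}$. Using $e^{-t}\ge1-t$, and then \eqref{second} for $n-k$ particles, we get
\[
I_k(x)\ge V_{n,k}-\frac{2k}{Nu_n}\,\E_{n-k,\beta}\sum_j|\lam_j|\ge V_{n,k}-\frac{2k}{u_n}\sqrt{\frac{s+k+1}N}.
\]
The last term tends to $0$, because $u_n\to\infty$ in case a) and $s/N\to0$ in case b).

Insert these two bounds and Lemmas \ref{ratio} and \ref{void} into \eqref{jan}. Comparing with \eqref{coxjan} gives $\rho^n_k\ge(1-o(1))\tilde\rho_k^n$ uniformly on $A_n^k$. Lemma \ref{tool} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Suppose $s\to\infty$. Then $e^{\ell_n}=sc/\Gamma(2-c)\to\infty$ and
\[
\frac{b_n^2}2=\ell_n-\frac{1+2c}2\log(2\ell_n)-\frac12\log(2\pi)+o(1).
\]
By \eqref{intensity}, the function $a_n^{-1}s\,\nu_n(b_n+x/a_n)$ converges to $e^{-x}$ in $L^1([x_0,\infty))$ for every real $x_0$. Apply Theorem \ref{main} with $u_n=b_n+x_0/a_n$. Since $W/s\to1$ in probability, the first item follows.

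If $s$ is bounded, apply the theorem with $u_n=u>0$ constant. The density of $\nu_n$ converges to that of $\nu_\infty$ in $L^1(\{|x|>u\})$. Moreover, $\operatorname{Cox}(s,\nu)$ has no point in a set $A$ with probability $(1+\nu(A))^{-s}$. This gives the other two items.
\end{proof}

\section{The critical window}\label{sec4}

This section proves Theorem \ref{critical}. Throughout, $s\to s_\infty<\infty$, so that $c\to1$.

\subsection{The condensate}

Assume $s_\infty>0$, and let $\hat\mu$ be the image of $\mu$ under $x\mapsto(x-d_1)/q_1$. By \eqref{schur}, for $\zeta\in\mathbb H$,
\[
\int\frac{\hat\mu(\dd x)}{\zeta-x}=\frac{q_1}{w_1(z)}=\frac1{\zeta-1/w_2(z)},\qquad z:=d_1+q_1\zeta .
\]
The point $z$ is independent of the function $w_2$, and it tends to $0$ in probability. Since $\gamma_1$ converges in law to $\Gam(s_\infty)$, we have $\im z=\gamma_1\im\zeta/N\ge N^{-2}$ with probability tending to $1$.

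Apply Lemma \ref{local} conditionally on $z$. As $y_2\to\sqrt{2/\pi}$, it shows that $w_2(z)\to i\sqrt{2/\pi}$ in probability. The Stieltjes transform of $\hat\mu$ therefore converges in probability to $(\zeta+i\sqrt{\pi/2})^{-1}$ at every $\zeta\in\mathbb H$. So $\hat\mu$ converges weakly, in probability, to the centered Cauchy law of scale $\sqrt{\pi/2}$.

Given $J$, the points $(\lam_i-d_1)/q_1$ are independent with law $\hat\mu$. Their empirical measure thus has the same limit, and its quartiles converge:
\[
M_n=d_1+q_1\,o_\p(1),\qquad Q_n=q_1\big(\sqrt{\pi/2}+o_\p(1)\big).
\]
This proves the Cauchy limit. It also gives $\sqrt nM_n=g_1+o_\p(1)$ and $\sqrt{2/\pi}\,nQ_n=\gamma_1+o_\p(1)$.

Now let $f\ge0$ be bounded and continuous, and vanish near $0$. By Lemma \ref{halo},
\begin{equation}\label{laplace}
\E\big[e^{-\sum_if(\lam_i)}\,\big|\,J\big]=\Big(1-\int(1-e^{-f})\dd\mu\Big)^n=\exp\Big(-\gamma_1\int(1-e^{-f})\dd\nu_\infty\Big)+o_\p(1).
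\end{equation}
Since $g_1$ and $\gamma_1$ are independent, the joint convergence in the first item follows.

\subsection{The Poisson--Dirichlet limit}

Now allow $s_\infty\ge0$. Let $F$ be a bounded continuous function of finitely many of the largest ratios $(\lam_i-\bar\lam)^2/R_n^2$. The idea is to bias the law by $R_n^2$. This leaves $F$ unaffected and removes the degeneracy at $s_\infty=0$.

By Lemma \ref{basic}, $F$ is independent of $R_n^2$, whose mean is $(n-1)s/N=(n-1)\E q_1$. Furthermore,
\begin{equation}\label{radius}
R_n^2=\sum_i(\lam_i-d_1)^2-n(\bar\lam-d_1)^2,
\end{equation}
and the last term has mean $\E q_1$. By exchangeability,
\[
\E F=\frac{\E[R_n^2F]}{(n-1)\E q_1}=\E^*F+O(\|F\|_\infty/n),\qquad\text{where}\quad\dd\p^*:=\frac{(\lam_1-d_1)^2}{\E q_1}\,\dd\p .
\]
Under $\p^*$ the entries of $J$ are still independent. Their laws are unchanged, except that $\gamma_1\sim\Gam(s+1)$. Given $J$, the particles are independent, $\lam_1$ has law $\sigma$, and the others have law $\mu$.

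By Lemma \ref{halo} and the computation \eqref{laplace}, the pair $(\lam_1,\sum_{i\ge2}\delta_{\lam_i})$ converges in law under $\p^*$ to $(Y,\Pi^*)$. Here $Y\sim\mathcal N(0,1)$ and $\Pi^*\sim\operatorname{Cox}(s_\infty+1,\nu_\infty)$ are independent, and the test functions are bounded and vanish near $0$.

The particles near $0$ contribute little to $R_n^2$. Indeed, for $\varepsilon>0$,
\[
\E^*\Big[\sum_{i\ge2}(\lam_i-d_1)^2\mathbf 1_{\{|\lam_i-d_1|\le\varepsilon\}}\,\Big|\,J\Big]\le\gamma_1\,\sigma([d_1-\varepsilon,d_1+\varepsilon])\le\gamma_1\big(\varepsilon+o_\p(1)\big).
\]
Also $d_1\to0$ in probability, and
\[
\E^*\big[n(\bar\lam-d_1)^2\,\big|\,J,\lam_1\big]\le(\lam_1-d_1)^2/n+q_1=o_\p(1).
\]
In view of \eqref{radius}, the ranked ratios converge in law to the ranked elements of $\{Y^2\}\cup\{x^2:x\in\Pi^*\}$, divided by their sum.

It remains to identify this law. The map $x\mapsto x^2/2$ sends $\nu_\infty$ to $(2\sqrt\pi)^{-1}t^{-3/2}e^{-t}\dd t$. We use \cite[Proposition 21]{PY}, which says the following for $0<\alpha<1$ and $\theta>0$. Consider the Poisson process with intensity
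\[
W\frac\alpha{\Gamma(1-\alpha)}\,t^{-1-\alpha}e^{-t}\,\dd t,\qquad W\sim\Gam(\theta/\alpha).
\]
The sum $T$ of its points has law $\Gam(\theta)$, and the ranked points divided by $T$ have law $\operatorname{PD}(\alpha,\theta)$ and are independent of $T$.

Here $\alpha=1/2$ and $\theta=(s_\infty+1)/2$. Since $Y^2/2\sim\Gam(1/2)$, the share $B:=Y^2/(Y^2+2T)$ has law $\operatorname{Beta}(\frac12,\frac{s_\infty+1}2)$. The remaining mass $1-B$ is divided according to an independent $\operatorname{PD}(\frac12,\frac{s_\infty+1}2)$ sequence. This is the stick-breaking construction of $\operatorname{PD}(\frac12,\frac{s_\infty}2)$, and Theorem \ref{critical} is proved.\qed

\end{document}
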